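# Tight Lower Bounds for GP-UCB on Rhythmic Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Bardou and Thiran (2025) proved that GP-UCB can track a time-varying objective whose temporal spectrum is purely atomic. Their guarantee depends on the spectral mass $\varepsilon_P$ outside the $P$ heaviest frequencies. The regret is sublinear if $\varepsilon_P=o(1/\log P)$. It is $\tilde O(n^{(2+\zeta)/(2+2\zeta)})$ if $\varepsilon_P\le P^{-\zeta}$ and the spatial information gain is polylogarithmic. Can either statement be improved? We show that neither can. For every sequence of weights that violates the first condition, generic frequencies give GP-UCB linear regret at infinitely many horizons. For every $\zeta>0$, the exponent is attained. Another algorithm has a strictly smaller exponent, so GP-UCB is polynomially suboptimal even with the true prior. The cause is too little exploration: oscillations too faint to be learned flatten its confidence band, and it freezes near the optimum.

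## 1 Introduction

In Time-Varying Bayesian Optimization (TVBO), an algorithm follows the maximizer of a Gaussian process $f(x,t)$ from one noisy evaluation per round. Bardou and Thiran (2025) showed that the spectrum of the temporal kernel decides whether this is possible. A spectrum with a density component forces linear regret, which extends a result of Bogunovic et al. (2016). For a purely atomic, or *rhythmic*, spectrum, they bound the regret of GP-UCB (Srinivas et al., 2010) in terms of the spectral tail $\varepsilon_P$.

This bound looks improvable. Its condition $\varepsilon_P=o(1/\log P)$ serves only to absorb a logarithm that comes from a union bound. Its rate comes from the maximum information gain, which overestimates the regret of GP-UCB on smooth static Matérn objectives (Iwazaki, 2025). Existing lower bounds do not decide the matter. Those of Bogunovic et al. (2016) and Cai and Scarlett (2025) concern other models, and those of Mandl and Kekkonen (2026) concern the information gain.

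We prove that both features reflect real failures of the algorithm. Our contributions, summarized in Table 1, are as follows.

1. **The no-regret condition is exact.** No weaker condition on the spectral weights suffices (Theorem 3.1).
2. **The exponent is exact.** For every $\zeta>0$, GP-UCB meets the upper bound up to logarithms (Theorem 4.1).
3. **Both failures are avoidable.** Forced exploration is no-regret for all rhythmic kernels and has a smaller exponent (Proposition 5.1).

*Table 1. Worst-case cumulative regret, up to factors $n^{o(1)}$ in the last row.*

| Spectral tail | GP-UCB, known upper bound | GP-UCB, new lower bound | Forced exploration |
|---|---|---|---|
| $\varepsilon_P\log P\not\to0$ | no sublinear bound | $cn$ infinitely often | $o(n)$ |
| $\varepsilon_P\le P^{-\zeta}$ | $n^{\frac{2+\zeta}{2+2\zeta}}$ | $n^{\frac{2+\zeta}{2+2\zeta}}$ | $n^{\frac{1+\zeta}{1+2\zeta}}$ |

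## 2 Background and Core Assumptions

### 2.1 Time-Varying Bayesian Optimization

**Objective.** The objective $f$ is a centered Gaussian process on $[0,1]^d\times\mathbb R$ with covariance $k_S(x,x')k_T(t-t')$. Time is measured in sampling periods, and $f_t=f(\cdot,t)$. In round $t$, the algorithm picks $x_t$ and observes $y_t=f_t(x_t)+\epsilon_t$, with independent $\epsilon_t\sim N(0,\sigma_0^2)$ and $\sigma_0>0$. Its regrets are $r_t=\max f_t-f_t(x_t)$ and $R_n=\sum_{t\le n}r_t$.

**Rhythmic kernels.** Throughout,
$$k_T(t)=\alpha_0+2\sum_{j\ge1}\alpha_j\cos(2\pi\omega_jt),\qquad \varepsilon_P=2\sum_{j>P}\alpha_j,$$
with $\alpha_0\ge0$, $\alpha_1\ge\alpha_2\ge\dots\ge0$, $k_T(0)=1$ and distinct frequencies $\omega_j>0$.

**Algorithm.** Let $\mu_t,\sigma_t$ be the posterior mean and standard deviation of $f_t$ given the first $t-1$ observations, under the true prior. GP-UCB maximizes the index $\mu_t+\sqrt{\beta_t}\,\sigma_t$, with any tie-breaking rule. We assume that the schedule is deterministic and *logarithmic*:
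$$0<\liminf\beta_t/\log t\le\limsup\beta_t/\log t<\infty .$$
The schedule of Bardou and Thiran has $\beta_t/\log t\to4(d+1)$ at every confidence level $\delta$.

If $|f_t-\mu_t|\le u\sigma_t$ at both $x$ and $x_t$, then
$$f_t(x)+(\sqrt{\beta_t}-u)\sigma_t(x)\le f_t(x_t)+(\sqrt{\beta_t}+u)\sigma_t(x_t).\tag{1}$$

### 2.2 The Known Guarantee

For $K\succeq0$, let $\mathcal I(K)=\frac12\log\det(I+\sigma_0^{-2}K)$. This function is monotone, subadditive and at most $\operatorname{tr}K/(2\sigma_0^2)$. Let $\gamma_n(k_S)$ be its maximum over Gram matrices of $k_S$ at $n$ points. If $K$ is the Gram matrix of $m\le n$ observations of $f$, then their successive posterior variances satisfy
$$\sum\sigma_t^2(x_t)\le C\,\mathcal I(K),\qquad \mathcal I(K)\le(2P+1)\gamma_n(k_S)+\frac{m\varepsilon_P}{2\sigma_0^2}.\tag{2}$$

The first inequality is from Srinivas et al. (2010). The second is Lemma 4.1 of Bardou and Thiran. Their proof applies to any observation times: each of the $2P+1$ leading temporal features contributes at most $\gamma_n(k_S)$, and the rest is bounded by its trace.

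Their Theorem 4.2 states that, with their schedule and with probability at least $1-\delta$, for all $n$ and $P$,
$$R_n\le C\sqrt{n\beta_n\big((2P+1)\gamma_n(k_S)+n\varepsilon_P\big)}+\pi^2/6.\tag{3}$$
All spatial kernels used below satisfy its assumptions.

## 3 Heavy Spectral Tails Make GP-UCB Explore Too Much

We give the space $(0,\infty)^{\mathbb N}$ of frequency sequences the product topology.

**Theorem 3.1.** *Let $k_S$ be an RBF kernel or a Matérn kernel with $\nu>2$, in any dimension. There is $p>0$, depending only on $k_S$ and $d$, with the following property. Fix a logarithmic schedule and any weights with $\limsup_P\varepsilon_P\log P>0$. Then there are $c>0$ and a dense $G_\delta$ set of frequency sequences for which GP-UCB satisfies*
$$\mathbb P[R_n\ge cn]\ge p\quad\text{for infinitely many }n.$$
*In particular, $\mathbb P[R_n=o(n)]\le1-p$.*

The proof is in Appendix A. A spectral mass $w\asymp1/\log n$ can be arranged into many independent perturbations, each visited about $1/w$ times. These perturbations vanish as $n$ grows, but their exploration bonus $\sqrt{\beta_nw}$ does not. If the queries stayed near the maximizer, the bonus would drop there and stay high nearby, so GP-UCB would move away.

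Together with (3), this gives an equivalence.

**Corollary 3.2.** *For these spatial kernels, fix $\delta<p$ and a sequence of weights. GP-UCB with the schedule of Bardou and Thiran satisfies $\mathbb P[R_n=o(n)]\ge1-\delta$ for all choices of frequencies if and only if $\varepsilon_P=o(1/\log P)$.*

## 4 Light Spectral Tails Make GP-UCB Explore Too Little

Let $\mathcal K_\zeta$ be the class of rhythmic kernels with $\varepsilon_P\le P^{-\zeta}$ for all $P\ge1$. When $\gamma_n(k_S)$ is polylogarithmic, (3) gives $R_n=\tilde O(n^{(2+\zeta)/(2+2\zeta)})$ uniformly over $\mathcal K_\zeta$.

**Theorem 4.1.** *Let $d=1$, $\sigma_0=1$ and $k_S(x,x')=\cos(\pi(x-x'))$, so that $\gamma_n(k_S)\le\log(1+n)$. Fix $\zeta>0$ and a logarithmic schedule. For every large $n$, there is $k_T\in\mathcal K_\zeta$ on which GP-UCB satisfies*
$$\mathbb P\Big[R_n\ge c\,n^{\frac{2+\zeta}{2+2\zeta}}(\log n)^{-4}\Big]\ge c .$$
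*The constant $c>0$ depends only on $\zeta$ and on the lower and upper limits of $\beta_t/\log t$.*

The proof is in Appendix B. The objective is a static function plus oscillations of variance $w\approx n^{-\zeta/(1+\zeta)}$, which are just too faint to be learned.

At distance $x$ from the past queries, the posterior variance is about $w+1/t+x^2/Q$, where $Q$ is the posterior precision of the slope. The bonus pushes the queries apart only while its curvature exceeds that of the objective. For $w=0$, this drives $Q$ to infinity. For $w>0$, the push ends at $Q\asymp\sqrt{\beta_t/w}$, which leaves a regret of order $1/Q$ per round.

The main difficulty is that random fluctuations of the queries could supply the missing exploration. We show that these fluctuations are driven by multiplicative noise, and that they die out with constant probability.

**Relation to existing results.** Greedy rules are known to suffer from incomplete learning (Lai and Robbins, 1982; den Boer and Zwart, 2014). Here this happens to an optimistic rule with valid confidence bands. The initial growth of $Q$ is related to the eigenvalue bounds of Banerjee et al. (2023). Lattimore and Szepesvári (2017) showed that optimism can miss the optimal constant in front of $\log n$ in linear bandits. We know of no earlier example in which GP-UCB, with the true prior and a logarithmic schedule, loses a power of the horizon.

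**Scope.** As usual for worst-case bounds, the kernel in Theorem 4.1 depends on $n$. The theorem shows that (3) is tight under its own hypotheses. It does not settle the exponent for the particular case of an RBF spatial kernel, for which Bardou and Thiran state their Corollary 4.3.

## 5 Forced Exploration Avoids Both Failures

Consider an algorithm that explores in each round independently with probability $\chi$, and computes its posterior from exploration rounds only. It maximizes the posterior variance when exploring and the posterior mean otherwise.

**Proposition 5.1.** *Let $k_S$ be an RBF kernel or the kernel of Theorem 4.1. With $\chi=n^{-1/2}$, this algorithm has $\mathbb E R_n=o(n)$ for every rhythmic kernel. With $\chi=n^{-\zeta/(1+2\zeta)}$, it has $\mathbb ER_n\le n^{\frac{1+\zeta}{1+2\zeta}+o(1)}$ uniformly over $\mathcal K_\zeta$.*

The proof is in Appendix C. As in Rusmevichientong and Tsitsiklis (2010), it uses the fact that greedy play costs the square of the estimation error. The exponent is smaller than that of Theorem 4.1 for every $\zeta$. For $\zeta=1$, the two rates are $n^{2/3}$ and $n^{3/4}$.

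## 6 Conclusion

The guarantee (3) has the exact no-regret condition and the exact worst-case exponent for GP-UCB. Better guarantees require another algorithm or further assumptions. Two questions remain open: whether Theorem 4.1 holds for an RBF spatial kernel, and how far the condition of Corollary 3.2 can be relaxed for well-separated frequencies.

## Appendix A Proof of Theorem 3.1

**Preliminaries.** The kernel satisfies $k_S\ge0$ and $1-k_S(x,x')\asymp|x-x'|^2$. Call a function $g$ *peaked* if there is $x^*$ with
$$\tfrac12|x-x^*|^2\le g(x^*)-g(x)\le2|x-x^*|^2\quad\text{for all }x.$$
All functions that are $C^2$-close to $-|x-(\frac12,\dots,\frac12)|^2$ are peaked. The sample paths are $C^2$, and the reproducing kernel Hilbert space (RKHS) of $k_S$ is dense in $C^2([0,1]^d)$. By the Gaussian support theorem, $f_t$ is peaked with some probability $2p>0$.

Let $K_S$ be a Gram matrix of $k_S$ at $M$ points. Projecting onto the values at an $h$-net splits $K_S$ into two positive semidefinite matrices, one of rank $O(h^{-d})$ and one of trace $O(Mh^2)$. Taking $h=(\lambda M)^{-1/(d+2)}$ gives
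$$\mathcal I(\lambda K_S)\le C(\lambda M)^{d/(d+2)}\log(\lambda M)\qquad\text{for }\lambda M\ge2.\tag{4}$$

**Step 1 (A periodic kernel in every open set).** Fix $c_0>0$ such that $\varepsilon_P\ge2c_0/\log P$ for infinitely many $P$. Consider a basic open set that constrains the first $m$ frequencies. Choose these frequencies rational, with a common denominator $N_0$.

Take a large $P$ as above and an even multiple $N$ of $N_0$ in $[\sqrt P,2\sqrt P]$. For a constant $L\ge2$ chosen below, set
$$w=c_0/\log P,\qquad M=\lceil L/w\rceil,\qquad n=MN.$$
Then $\beta_tw\ge c_2^2$ for $t>n/2$, where $c_2>0$ depends only on $c_0$ and the schedule.

For $j>P$, we have $2\alpha_j\le1/P\le w/N$, and these masses sum to at least $2w$. We can therefore form $N$ disjoint groups of such indices, each of mass in $[w/N,2w/N]$. Give group $i$ the frequency $i/N$, and give all remaining indices $j>m$ the frequency $1$. Repeated frequencies are removed at the end of the proof.

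On the integers, $k_T$ is $N$-periodic and equals $k_0+k_1$, where $k_0$ is a constant plus $m$ cosines. Since $N^{-1}\sum_{i=1}^N\cos(2\pi it/N)=\mathbf 1\{N\mid t\}$, we have, in the order of kernels,
$$w\,\mathbf 1\{N\mid t\}\preceq k_1\preceq2w\,\mathbf 1\{N\mid t\}.$$

**Step 2 (Two variance bounds, for every design).** By (2) and (4), the information due to $k_0$ is at most $(2m+1)\gamma_n(k_S)=o(nw)$. The information due to $k_1$ is at most that of $N$ blocks of the form $2wK_S$, each of size $M$. Hence, as $P\to\infty$,
$$\frac1n\sum_{t\le n}\sigma_t^2(x_t)\le w\big(CL^{-2/(d+2)}\log L+o(1)\big).\tag{5}$$

Write $s\equiv t$ for congruence modulo $N$. Posterior variances are monotone in the prior covariance. Their variational formula thus gives, for every $u\ne0$ in the RKHS of $k_S$,
$$\sigma_t^2(x')\ge\frac{u(x')^2}{\|u\|^2/w+\sigma_0^{-2}\sum_{s<t,\,s\equiv t}u(x_s)^2}.$$
Take $u=k_S(\cdot,x')-k_S(x',x_t)k_S(\cdot,x_t)$. Then $u(x')=\|u\|^2=1-k_S(x',x_t)^2$. Also $u(x_t)=0$, so $|u(x_s)|\le C\|u\||x_s-x_t|$. For some $c_1=c_1(k_S,\sigma_0)>0$, it follows that
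$$w\sum_{s<t,\,s\equiv t}|x_s-x_t|^2\le1\quad\Longrightarrow\quad\sigma_t(x')\ge2c_1\sqrt w\,|x'-x_t|.\tag{6}$$

Set $\eta=\min(1/2,\,c_1c_2/32)$. Choose $L$ so that the right side of (5) is at most $pw(c_1\eta/6)^2/40$ for large $P$. Then choose $c>0$ with
$$40c/p<\eta^2/2,\qquad 2L(160c/p+8c)\le1.$$
These constants do not depend on the open set.

**Step 3 (Perturbation).** The values $k_T(0),\dots,k_T(n)$ are continuous in the frequency sequence. So are the posterior variances, uniformly over designs. Moreover, $f_s-f_t$ has the law of $\sqrt{2-2k_T(s-t)}\,f_1$. In a neighborhood of the sequence from Step 1, we therefore have the following.

- The left side of (5) is at most $pw(c_1\eta/6)^2/20$.
- Implication (6) holds for $|x'-x_t|=\eta$, with $c_1$ in place of $2c_1$.
- With probability at least $1-p/10$, $\|f_s-f_t\|_\infty\le c$ for all $s\equiv t$ in $[1,n]$.

**Step 4 (Small regret is contradictory).** Work in this neighborhood and suppose that $\mathbb P[R_n\ge cn]<p$. Draw $t$ independently and uniformly from $(n/2,n]$. Let $\bar r_t=M^{-1}\sum_{s\le n,\,s\equiv t}r_s$. Obtain $x'\in[0,1]^d$ by moving the first coordinate of $x_t$ by $\eta$, in a direction determined by $x_t$.

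By Markov's inequality and Gaussian tails, each of the following events has probability at most $p/10$:

- $\sigma_t(x_t)>c_1\eta\sqrt w/6$;
- $R_n<cn$ and $r_t+\bar r_t>40c/p$;
- $|f_t-\mu_t|>\frac12\sqrt{\beta_t}\sigma_t$ at $x_t$ or at $x'$.

With positive probability, none of them occurs, $R_n<cn$, $f_t$ is peaked, and the last event of Step 3 holds. In that case $|x_s-x^*|^2\le2(r_s+2c)$ for $s\equiv t$, so
$$w\sum_{s<t,\,s\equiv t}|x_s-x_t|^2\le wM(4\bar r_t+4r_t+8c)\le1.$$
Thus $\sigma_t(x')\ge c_1\eta\sqrt w$. Inequality (1) with $u=\frac12\sqrt{\beta_t}$ now gives
$$8\eta^2\le\tfrac14c_1c_2\eta\le f_t(x_t)-f_t(x')\le2|x'-x^*|^2\le4\eta^2+8r_t .$$
This contradicts $r_t\le40c/p<\eta^2/2$.

**Conclusion.** For each $n_0$, the frequency sequences with $\mathbb P[R_n\ge cn]\ge p$ for some $n\ge n_0$ contain a dense open set. Intersect these open sets with the dense open sets $\{\omega_i\ne\omega_j\}$ and apply Baire's theorem. The last claim of the theorem follows from Fatou's lemma. ∎

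## Appendix B Proof of Theorem 4.1

**The kernel.** Fix an even $C^\infty$ function $\varphi$ supported in $[-1,1]$, with $\varphi(0)=1$ and $\hat\varphi\ge0$. A normalized self-convolution of an even bump will do. Set
$$\ell=\log n,\qquad\kappa=\ell^{-7},\qquad w=c_0(\kappa/n)^{\zeta/(1+\zeta)},\qquad\tau=\kappa/w,$$
$$k_T(t)=1-w+w\sum_{j\in\mathbb Z}\varphi\big((t-2nj)/\tau\big).$$
By Poisson summation, the frequency $j/(2n)\ne0$ has weight
$$\frac{w\tau}{2n}\,\hat\varphi\Big(\frac{j\tau}{2n}\Big)\le Cw(n/\tau)^\zeta|j|^{-1-\zeta}=Cc_0^{1+\zeta}|j|^{-1-\zeta}.$$
Hence $k_T\in\mathcal K_\zeta$ for small $c_0$, and $\varepsilon_0\le w$.

Identify $x$ with the unit vector $a=(\cos\pi x,\sin\pi x)$. Up to time $n$,
$$f_t(a)=\langle\theta+\eta_t,a\rangle,$$
where $\theta\sim N(0,(1-w)I_2)$ is independent of the Gaussian process $\eta$, and $\operatorname{Cov}(\eta_s,\eta_t)=w\varphi((t-s)/\tau)I_2$.

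We use the scales
$$t_0=\lceil w^{-1/4}\rceil,\qquad t_1=\lceil1/w\rceil,\qquad Q_*=\sqrt{\ell/w},\qquad\bar Q=LQ_*,$$
where $L$ is a large constant fixed in Step 5. Until then, the constants $c,C$ do not depend on $L$. Terms $o(1)$ are bounded, uniformly in $t$, by deterministic null sequences that may depend on $L$. Note that $\beta_t\asymp\ell$ on $[t_0,n]$.

It suffices to prove that $\mathbb P[R_n\ge cn/Q_*]\ge c$.

**Step 1 (The posterior).** Let $\mathcal F_t$ be the information available before $y_t$ is observed. Let $A$ have rows $a_s^\top$ for $s<t$, and put
$$\Sigma=I+\big(w\varphi(\tfrac{s-s'}\tau)\langle a_s,a_{s'}\rangle\big)_{s,s'<t},\qquad D=\operatorname{diag}\big(w\varphi(\tfrac{t-s}\tau)\big)_{s<t},$$
$$B=A^\top D\Sigma^{-1}A,\qquad G=A^\top D\Sigma^{-1}DA .$$
The posterior of $\theta$ has mean $\hat\theta_t$ and precision $V_t=(1-w)^{-1}I+A^\top\Sigma^{-1}A$.

Given $\theta$ and $\mathcal F_t$, the vector $\eta_t$ has mean $A^\top D\Sigma^{-1}(y-A\theta)$ and covariance $wI-G$. So $\theta+\eta_t$ has posterior mean and covariance
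$$m=\hat\theta_t+A^\top D\hat\epsilon,\qquad H=(I-B)V_t^{-1}(I-B)^\top+wI-G,\tag{7}$$
where $\hat\epsilon=\Sigma^{-1}(y-A\hat\theta_t)=(\mathbb E[\epsilon_s\mid\mathcal F_t])_{s<t}$.

The next observation updates the posterior of $\theta$ by
$$V_{t+1}=V_t+b_tb_t^\top,\qquad\hat\theta_{t+1}=\hat\theta_t+V_{t+1}^{-1}b_t\sqrt{1+b_t^\top V_t^{-1}b_t}\;\xi_t.\tag{8}$$
Here $b_t=(1+O(w))(I-B)^\top a_t$ is $\mathcal F_t$-measurable, and $\xi_t\sim N(0,1)$ given $\mathcal F_t$.

Let $\Lambda_t\ge Q_t$ be the eigenvalues of $V_t$, with unit eigenvectors $v_t,v_t^\perp$. All coordinates at time $t$ refer to this basis. Define
$$h_t=\langle\hat\theta_t,v_t^\perp\rangle,\qquad q_t=\langle b_t,v_t^\perp\rangle,\qquad z_t=\|Av_t^\perp\|_*,\qquad\iota_t=\kappa\ell z_t,$$
where $\|u\|_*=\tau^{-1}\sum_{s<t}e^{-(t-s)/\tau}|u_s|\le\|u\|_\infty$. Thus $h_t$ is the offset of the estimate from the past queries, $q_t$ measures current exploration, and $z_t$ measures recent exploration.

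The matrix $\Sigma-I$ has bandwidth $\tau$ and entries bounded by $w$. Its operator norm is therefore $O(\kappa)$ for each of $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\|\cdot\|_*$, and that of $\Sigma^{-1}$ is at most $2$. Also $|u^\top Du'|\le e\kappa\|u\|_*\|u'\|_\infty$. Consequently:

- the entries of $B$ and $G/w$ are $O(\kappa)$, and their off-diagonal entries are $O(\kappa z_t)$;
- if $\|\hat\epsilon\|_\infty\le\ell$, then $m=\hat\theta_t+o(1)$ and $m_2=h_t+O(\iota_t)$.

Finally, Cauchy–Schwarz gives
$$z_t^2\le|Av_t^\perp|^2/\tau\le2Q_t/\tau.\tag{9}$$

**Step 2 (Localization).** Write $\hat\theta_{t_0}=\lambda v$ with $\lambda\ge0$ and $|v|=1$. We claim that the following event $\mathcal G\in\mathcal F_{t_0}$ has probability at least $c$:
$$\lambda\in[\tfrac12,\tfrac52],\qquad\arg v\in[\tfrac\pi4,\tfrac{3\pi}4],\qquad Q_{t_0}\ge t_0^{1/4},\qquad\frac1{t_0}\sum_{s<t_0}|a_s-v|=o(1).$$

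By (2) with $P=0$, $\sum_{t<t_0}\sigma_t^2(a_t)\le C\ell$. Draw $t<t_0$ uniformly. With probability $1-o(1)$, we have $\sigma_t(a_t)\le\ell/\sqrt{t_0}$, $|\eta_t|=o(1)$ and $|H^{-1/2}(\theta+\eta_t-m)|\le\sqrt{\beta_t}-1$. Then (1) gives
$$f_t(a)+\sigma_t(a)\le f_t(a_t)+t_0^{-1/3}\quad\text{for all feasible }a.$$

Suppose also that $|\theta|\in[1,2]$ and $\arg\theta\in[\pi/3,2\pi/3]$, which has constant probability. The display forces $a_t=\theta/|\theta|+o(1)$. It also gives $\sigma_t\le Ct_0^{-1/3}$ within angle $t_0^{-1/6}$ of the maximizer. Since $\sigma_t$ is a norm on $\mathbb R^2$, we get $\|H\|\le Ct_0^{-1/3}$. By (7), $Q_{t_0}\ge Q_t\ge ct_0^{1/3}$. Outside an event of probability $o(1)$, this implies $\hat\theta_{t_0}=\theta+o(1)$. The claim follows.

From now on, work on $\mathcal G$. Call time $t$ an *accident* if $|\hat\theta_t-\hat\theta_{t_0}|>1/\ell$, $\|\hat\epsilon\|_\infty>\ell$ or $|\xi_{t-1}|>\ell$. The first case has total probability at most $2\ell^2/Q_{t_0}$, by Doob's inequality. The other two have total probability $O(n^2e^{-\ell^2/2})$, because conditional expectations of standard Gaussians are sub-Gaussian. So accidents have probability $o(1)$.

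Let $T_\infty$ be the first $t\ge t_0$ at which an accident occurs, $Q_t\ge4\bar Q$, or $t=n+1$. **All estimates below concern $t_0\le t<T_\infty$.**

At such times, $m=\lambda v+o(1)$ and $\beta_t\|H\|=o(1)$. Hence $a_t=v+o(1)$ and $V_t=t(vv^\top+o(1))$. Orienting $v_t$ suitably, we obtain $v_t=v+o(1)$, $\Lambda_t=(1+o(1))t$ and $Q_t=o(t)$.

Substituting the bounds of Step 1 into (7) gives
$$H_{11}=(1+o(1))(w+1/t),\qquad H_{22}=\frac{1+o(1)}{Q_t},\qquad H_{12}=O\Big(\frac{\kappa z_t}{Q_t}\Big).\tag{10}$$
Here we used $wQ_t=o(1)$ and, by (9), $B_{12}^2/Q_t=O(\kappa w)$. These bounds and (9) also give $H_{11}=o(H_{22})$, $H_{12}^2=o(H_{11}H_{22})$ and $\iota_t^2=o(1/\bar Q)$.

**Step 3 (One-step dynamics).** Let $\phi_t=o(1)$ be the angle from $v_t$ to $a_t$. Then $b_t=(b,q_t)$, with $b=1+o(1)$ and
$$q_t=(1+o(1))\phi_t+O(\kappa z_t).\tag{11}$$
The update (8) rotates the eigenbasis by an angle $\psi$ with
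$$\tan2\psi=\frac{2bq_t}{\Lambda_t-Q_t+b^2-q_t^2},\qquad\text{so}\qquad\psi=(1+o(1))\frac{q_t}t.$$
In particular, $q'=\langle b_t,v_{t+1}^\perp\rangle=(1+o(1))q_t$. Rayleigh quotients give $q'^2\le Q_{t+1}-Q_t\le q_t^2$. Projecting (8) on $v_{t+1}^\perp$, we obtain
$$Q_{t+1}=Q_t+(1+o(1))q_t^2,\qquad h_{t+1}=\bar h_t+s_t\xi_t,\tag{12}$$
with $\mathcal F_t$-measurable coefficients
$$\bar h_t=h_t-(1+o(1))\frac{\lambda q_t}t,\qquad s_t=(1+o(1))\frac{q_t}{Q_t}.$$
Thus $s_t^2=(1+o(1))(1/Q_t-1/Q_{t+1})$.

By the definition of $z_t$ and (11),
$$z_{t+1}\le e^{-1/\tau}z_t+\frac{|\phi_t|+t|\psi|}\tau\le\Big(1-\frac1{2\tau}\Big)z_t+\frac{4|q_t|}\tau.$$
Convexity gives
$$z_{t+1}^2\le\Big(1-\frac1{2\tau}\Big)z_t^2+\frac{32q_t^2}\tau.\tag{13}$$
Summing (12) and (13), and using (9) at $t_0$, yields $\sum q_t^2+\sum z_t^2\le C\bar Q$.

**Step 4 (What GP-UCB plays).** We prove four statements, the last of them for large $L$.

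- **(a)** $q_t^2\le C(h_t^2+\iota_t^2+\ell/Q_t)$.
- **(b)** $Q_t^2\ge c\ell(t-t_0)$ for $t\le t_1$.
- **(c)** $\lambda q_th_t\ge\frac34h_t^2-C\iota_t(|q_t|+\iota_t)$, and $|h_t|\le C(|q_t|+\iota_t)$.
- **(d)** If $Q_t\ge\bar Q$, then $|q_t|\le C(|h_t|+\iota_t)$.

All directions near $v$ are feasible. At angle $\phi$ from $v_t$, the index is $m_1\cos\phi+m_2\sin\phi+\sqrt{\beta_t}\,\sigma_t(\phi)$, with $m_1=\lambda+o(1)\le3$.

*Proof of (a).* Comparing the indices of $a_t$ and $v_t$ gives
$$\tfrac12m_1|a_t-v_t|^2\le\big(|m_2|+\sqrt{\beta_t\|H\|}\big)|a_t-v_t|.$$
Now use (10) and (11).

*Proof of (b).* For $t\le t_1$, (10) gives
$$\frac{|\sin\phi|}{2\sqrt{Q_t}}\le\sigma_t(\phi)\le\frac4{\sqrt t}+\frac{2|\sin\phi|}{\sqrt{Q_t}}.$$
Put $u=\sqrt{\beta_t/Q_t}=o(1)$. The point with $\sin\phi=\pm u/12$, signed like $m_2$, has index at least $m_1+|m_2|u/12+u^2/48$. Every point with $|\sin\phi|\le u/192$ has index at most $m_1+|m_2|u/12+u^2/96+4\sqrt{\beta_t/t}$.

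So if $Q_t<\sqrt{\beta_tt}/384$, then $|\phi_t|>u/192$. Since $\iota_t=o(u)$, (11) and (12) then give $Q_{t+1}^2\ge Q_t^2+c\ell$. Statement (b) follows by induction.

*Proof of (c).* By (10), the bottom eigenvector of $H$ is within angle $O(\kappa z_t)$ of $v_t$. Measure angles from this eigenvector, and let $\phi'$ and $\vartheta$ be those of $a_t$ and $m$. Near $0$, the index is $|m|\cos(\phi-\vartheta)$ plus an even function that is nondecreasing in $|\phi|$.

If $\vartheta>0$, any $\phi<\vartheta$ is strictly worse than $\max(|\phi|,\vartheta)$. The case $\vartheta<0$ is symmetric. Therefore $\phi'\vartheta\ge\vartheta^2$, and $|\vartheta|\le|\phi'|$. Substitute $q_t=(1+o(1))\phi'+O(\iota_t)$ and $h_t=(1+o(1))\lambda\vartheta+O(\iota_t)$.

*Proof of (d).* Since $\sigma_t^2\ge w/2$, (10) gives
$$\sqrt{\beta_t}\,|\sigma_t'(\phi_t)|\le C\,\frac{Q_*}{Q_t}\,(|\phi_t|+\kappa z_t)\le\frac CL(|\phi_t|+\kappa z_t).$$
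The first-order condition is $m_1\sin\phi_t=m_2\cos\phi_t+\sqrt{\beta_t}\sigma_t'(\phi_t)$. For large $L$, it implies (d).

**Step 5 (The offset is small when exploration ends).** By (12) and (c),
$$\bar h_t^2\le\Big(1-\frac{1.4}t\Big)h_t^2+\frac{CE_t}t,\qquad E_t=\iota_t|q_t|+\iota_t^2+\frac{q_t^2}t.\tag{14}$$
By Step 3, $\sum E_t\le C(\kappa\ell+1/t_0)\bar Q=o(Q_*/\ell)$.

Let $T$ be the first time at which $Q_t\ge\bar Q$ or $t=T_\infty$. By (b),
$$\sum_{t<T,\ t\le t_1}\frac1{Q_t}\le\frac{CQ_*}\ell.\tag{15}$$
Since $t_0=o(Q_*/\ell)$, summation by parts gives $\sum_{t<T}(t\wedge t_1)s_t^2\le CQ_*/\ell$.

We have $\mathbb E[h_{t+1}^2\mid\mathcal F_t]=\bar h_t^2+s_t^2$. Multiply this by $(t+1)\wedge t_1$, apply (14), and sum. Conditionally on $\mathcal F_{t_0}$,
$$\mathbb E\big[(T\wedge t_1)h_T^2\big]+0.4\,\mathbb E\sum_{t<T\wedge t_1}h_t^2\le\frac{CQ_*}\ell.$$
Hence $\mathbb E[h_T^2;\,T>t_1]\le C/Q_*$. Combining the same bound with (a), (12) and (15) gives $\mathbb EQ_{T\wedge t_1}\le CQ_*$.

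Now fix $L$ large enough for (d) and for $\mathbb P[Q_{T\wedge t_1}\ge\bar Q]\le1/4$. With probability at least $1/2$, either $T=T_\infty$, or
$$t_1<T<T_\infty\qquad\text{and}\qquad|h_T|\le C_1/\sqrt{\bar Q},\tag{16}$$
for a constant $C_1$.

**Step 6 (A very small offset is a trap).** Let $t>t_1$ and $Q_t\ge\bar Q$, and put $X_t=h_t^2+\ell^{-9}z_t^2$. We claim that
$$\mathbb E\big[X_{t+1}^{1/4}\mid\mathcal F_t\big]\le(1-c/\bar Q^2)\,X_t^{1/4}.\tag{17}$$

We have $\iota_t^2\le\ell^{-3}X_t$ and, by (d), $q_t^2\le CX_t$. If $X_t=0$, then $X_{t+1}=0$, so assume $X_t>0$. Set
$$Y=\bar h_t^2+\ell^{-9}\Big[\Big(1-\frac1{2\tau}\Big)z_t^2+\frac{32q_t^2}\tau\Big].$$
Recall that $1/t\le w$, $1/\tau=\ell^7w$ and $\bar Q^{-2}\asymp w/\ell$. Then (12) and (14) give $\bar h_t=h_t+o(\sqrt{X_t})$, $Y=(1+o(1))X_t$, and
$$Y\le X_t-\frac{\ell^{-9}z_t^2}{2\tau}+o\Big(\frac{X_t}{\bar Q^2}\Big).\tag{18}$$

By (13), $X_{t+1}\le Y(1+U)$, where $U=(2\bar h_ts_t\xi_t+s_t^2\xi_t^2)/Y\ge-1$. On this range, $(1+U)^{1/4}\le1+\frac14U-\frac3{32}U^2+\frac7{128}U^3$. Since $s_t^2/Y=O(\bar Q^{-2})$,
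$$\mathbb E\big[X_{t+1}^{1/4}\mid\mathcal F_t\big]\le Y^{1/4}\Big[1+\frac{s_t^2}{4Y}\Big(1-\frac{3\bar h_t^2}{2Y}\Big)+O(\bar Q^{-4})\Big].$$

There are two cases.

- If $h_t^2\ge0.9X_t$, then (c) gives $s_t^2\ge cX_t/\bar Q^2$. The bracket is at most $1-c/\bar Q^2$, and $Y\le X_t(1+o(\bar Q^{-2}))$ by (18).
- Otherwise, (18) gives $Y\le X_t(1-c/\tau)$. The bracket is at most $1+C/\bar Q^2$, and $\bar Q^{-2}=o(1/\tau)$.

This proves (17).

Let $T'\in(t_1,T_\infty)$ be a stopping time with $\bar Q\le Q_{T'}<2\bar Q$ and $|h_{T'}|\le c_3/\sqrt{\bar Q}$. By (9), $X_{T'}\le2c_3^2/\bar Q$. Apply the maximal inequality to the nonnegative supermartingale given by (17). With conditional probability at least $1/2$,
$$X_t\le16X_{T'}(1-c/\bar Q^2)^{4(t-T')}\quad\text{for all }T'\le t<T_\infty.$$
Then $\sum_{t\ge T'}q_t^2\le Cc_3^2\bar Q$. Fix $c_3>0$ so small that this implies $Q_{T_\infty}\le3\bar Q$.

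**Step 7 (The trap is reached with constant probability).** Assume (16) and, by symmetry, $h_T\ge0$. Let $T'$ be the first $t\ge T$ at which $|h_t|\le c_3/\sqrt{\bar Q}$, $Q_t\ge2\bar Q$, or $t=T_\infty$.

For $T\le t<T'$, we have $\iota_t=o(|h_t|)$. So (c) and (d) give $q_th_t>0$ and $|q_t|\le C|h_t|$. The drift in (12) therefore points toward zero, and $h_t$ keeps its sign as long as $|\xi_t|\le\ell$.

The increments $s_t\xi_t$ are conditionally Gaussian. Interpolating them by Brownian bridges, we can write
$$\sum_{T\le j<t}s_j\xi_j=W\Big(\sum_{T\le j<t}s_j^2\Big)$$
for a standard Brownian motion $W$ independent of $\mathcal F_T$.

If $T'<T_\infty$ and $Q_{T'}\ge2\bar Q$, then
$$0<h_{T'}\le\frac{C_1}{\sqrt{\bar Q}}+W\Big(\frac{1+o(1)}{2\bar Q}\Big).$$
This is impossible when $W<-C_1/\sqrt{\bar Q}$ throughout $[1/(3\bar Q),1/\bar Q]$. By Brownian scaling, that event has constant probability. So with conditional probability at least $c$, either $T'=T_\infty$ or Step 6 applies at $T'$.

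Since $Q_t$ increases by $o(1)$ per round, the cases $T=T_\infty$ and $T'=T_\infty$ also give $Q_{T_\infty}<4\bar Q$. Combining Steps 2, 5, 6 and 7 and discarding accidents, the event
$$\mathcal G'=\mathcal G\cap\{T_\infty=n+1,\ Q_{n+1}<4\bar Q\}\in\mathcal F_{n+1}$$
has probability at least $c$.

**Conclusion.** Condition on $\mathcal F_{n+1}$ in $\mathcal G'$. For $t_0\le t\le n$, the variable $\langle\theta,a_t^\perp\rangle$ is Gaussian, with variance at least
$$\langle v_{n+1},a_t\rangle^2/Q_{n+1}\ge1/(8\bar Q).$$
Its absolute value thus exceeds $c/\sqrt{\bar Q}$ with probability at least $3/4$. With probability at least $1/2$, this holds for at least half of these $t$.

Outside an event of probability $o(1)$, we also have $\theta=\lambda v+o(1)$ and $\max_t|\eta_t|\le\ell\sqrt w=o(\bar Q^{-1/2})$. The direction of $\theta+\eta_t$ is then feasible, so for those $t$,
$$r_t=|\theta+\eta_t|-\langle\theta+\eta_t,a_t\rangle\ge\frac{\langle\theta+\eta_t,a_t^\perp\rangle^2}{2|\theta+\eta_t|}\ge\frac c{\bar Q}.$$
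With probability at least $c$, we conclude that
$$R_n\ge cn\sqrt{w/\ell}\ge c\,n^{\frac{2+\zeta}{2+2\zeta}}\ell^{-4}.\qquad∎$$

## Appendix C Proof of Proposition 5.1

Condition on the set of exploration rounds. The exploration design is then deterministic, so $f_t=\tilde\mu_t+u_t$, where the posterior mean $\tilde\mu_t$ and the error $u_t$ are independent centered Gaussian processes. Let $\upsilon_t=\max_x\operatorname{Var}u_t(x)$ and $M=\mathbb E\max f_t$.

As an $L^2$-valued function of $x$, $u_t$ is an orthogonal projection of $f_t$. Its derivatives of every order are therefore bounded by constants that depend only on $k_S$ and the order. For each integer $j\ge2$, the Landau–Kolmogorov inequality gives
$$\operatorname{Var}\big(u_t(x)-u_t(x')\big)\le C_j\upsilon_t^{1-1/j}|x-x'|^2.$$

Also $\operatorname{Var}(f_t(x)-f_t(x'))\ge c|x-x'|^2$. The increment variances of $\tilde\mu_t$ are thus at least $1-\varrho$ times those of $f_t$, where $\varrho=\min(1,C_j'\upsilon_t^{1-1/j})$. By the Sudakov–Fernique inequality, $\mathbb E\max\tilde\mu_t\ge\sqrt{1-\varrho}\,M$. A greedy round therefore has expected regret at most $M\varrho$, and an exploration round has expected regret $M$.

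The decision to explore at time $t$ is independent of $\upsilon_t$. Applying (2) to the exploration rounds gives, for $P\ge1$,
$$\chi\sum_{t\le n}\mathbb E\upsilon_t\le C\big(P\gamma_n(k_S)+\chi n\varepsilon_P\big).$$
By Jensen's inequality,
$$\frac{\mathbb ER_n}n\le M\chi+C_j''\Big(\frac{P\gamma_n(k_S)}{\chi n}+\varepsilon_P\Big)^{1-1/j}.$$

For both spatial kernels, $\gamma_n(k_S)$ is polylogarithmic. Taking $P=\lceil n^{1/4}\rceil$ proves the first claim. Taking $P=\lceil n^{1/(1+2\zeta)}\rceil$, with $j$ arbitrarily large, proves the second. ∎
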